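# A SHORT CONVERGENCE PROOF FOR ET-DMGING UNDER A CORRECTED TRIGGERING HYPOTHESIS, AND A COUNTEREXAMPLE WITHOUT IT

Claude

*Autonomous unpublished manuscript*

This paper revisits the linear convergence theorem of Wang, Tan and Nan for the event-triggered momentum-gradient tracking algorithm ET-DMGing, with smooth strongly convex objectives on a connected undirected graph. Firstly, the theorem is false as published: a two-agent quadratic problem with admissible parameters diverges for every sufficiently small step size. Secondly, we give a short, self-contained proof of the published conclusion, with an explicit step size constant and a better rate, under one additional upper bound on the triggering weight of the tracker. Thirdly, the same proof covers the whole published range of weights, with no additional bound, if the two triggering functions are tested separately or are added with a suitable weight. The proof consists of two elementary lemmas and a Lyapunov function with two terms.

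*Keywords:* gradient tracking, event-triggered mechanism, distributed optimization, Lyapunov function

*Classification:* 68W15, 93D05, 90C25

## 1. INTRODUCTION

Gradient tracking lets a network minimize a sum of smooth strongly convex functions at a linear rate with a fixed step size. Nedić, Olshevsky and Shi [7] proved this by a small gain argument, and Qu and Li [8] by a system of linear inequalities. Momentum was later added to the tracked quantity [3, 9], and Gao et al. [2] made the communication event-triggered. ET-DMGing, due to Wang, Tan and Nan [10], combines these features and triggers on the sum of a state criterion and a tracker criterion. The main result of [10], Theorem 4.3, asserts linear convergence. Its proof uses the small gain theorem, two further lemmas of [7], an auxiliary sequence, a cycle of five gains, and a feasibility analysis for the step size and the rate.

Related algorithms have Lyapunov proofs. For stochastic momentum tracking, Huang, Pu and Nedić [3] use a function with five terms. Islamov, Gao and Stich [4], who also allow compression, use seven. Alghunaim [1] gives a compact analysis for time-varying networks, without momentum or triggering. None of these covers ET-DMGing, and we know of no other proof of the theorem of [10].

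Our aim is to simplify that proof. The theorem cannot be proved exactly as published, because it is false, so it also has to be corrected. The contributions are as follows.

(1) We prove the conclusion of [10, Theorem 4.3] for the unchanged algorithm under the additional bound (14) on the weight $\gamma_2$. Only textbook inequalities are used. The state and the tracker are treated as one consensus variable, and all errors enter a single scalar recursion.

(2) The same proof needs no additional bound for the maximum rule of [2] or for a weighted sum rule. The maximum rule enforces the two estimates on which the argument of [10] relies.

(3) We show that for the unchanged algorithm the additional bound cannot simply be omitted, however small the step size is.

Several ingredients are borrowed. Bounding measurement errors by consensus errors is the idea of [10, Corollary 4.2]. A joint norm for the state and a scaled tracker appears in [1, 5]. The momentum is compared with the local gradients at the average state in [3]. The descent inequality that retains the squared step, and its use to absorb an error recursion, follow Li et al. [6].

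Section 2 fixes notation and assumptions. Section 3 recalls the algorithm and the published claim. Section 4 contains the convergence proof, Section 5 the counterexample, and Section 6 the conclusion.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Notations description

There are $n\ge2$ agents. Their vectors $x_i\in\mathbb R^d$ form the rows of a matrix $x$, and likewise for other variables. Such matrices carry the Frobenius norm, while the $n\times n$ matrices acting on them carry the spectral norm. Put $J=\frac1n\mathbf 1_n\mathbf 1_n^T$, $\bar x=\frac1n\sum_i x_i$ and $\hat x=(I-J)x$. We write $x$ for $x(k)$ and $x^+$ for $x(k+1)$.

### 2.2. Network model

The agents are the vertices of an undirected graph $G$ with Laplacian $L$. The neighbors of agent $i$ form the set $N_i$. For $h>0$ let $W=I-hL$. Then $JL=LJ=0$ and $JW=WJ=J$.

### 2.3. Distributed optimization

The problem is

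$$\min_{a\in\mathbb R^d} f(a)=\frac1n\sum_{i=1}^n f_i(a). \tag{1}$$

The assumptions are those of [10].

**Assumption 2.1.** (Connectivity) $G$ is connected.

**Assumption 2.2.** (Double stochasticity) $0<h<1/\max_i|N_i|$, so that $W$ is doubly stochastic and $\delta=\|W-J\|<1$. We put $\varepsilon=1-\delta$.

**Assumption 2.3.** (Smoothness) Each $\nabla f_i$ is $l_i$-Lipschitz. We put $\hat L=\max_i l_i$.

**Assumption 2.4.** (Strong convexity) Each $f_i$ is $\mu_i$-strongly convex with $\mu_i>0$. We put $\bar\mu=\frac1n\sum_i\mu_i$.

Thus $f$ is $\hat L$-smooth and $\bar\mu$-strongly convex, with $\bar\mu\le\hat L$. If $x^*$ is its minimizer, then for all $a,b$,

$$f(b)\le f(a)+\langle\nabla f(a),b-a\rangle+\frac{\hat L}{2}\|b-a\|^2, \tag{2}$$

$$\frac{\bar\mu}{2}\|a-x^*\|^2\le f(a)-f(x^*)\le\frac1{2\bar\mu}\|\nabla f(a)\|^2. \tag{3}$$

Let $\nabla F(x)$ be the matrix with rows $\nabla f_i(x_i)$. The map $\nabla F$ is $\hat L$-Lipschitz.

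## 3. ET-DMGING ALGORITHM

Agent $i$ broadcasts $(x_i,y_i)$ at its event times, the first of which is $0$. Let $\tilde x_i,\tilde y_i$ be its latest broadcast values, and put $e^x=\tilde x-x$ and $e^y=\tilde y-y$. With step size $\alpha>0$ and momentum coefficient $\beta\in(0,1)$, the iteration is

$$x^+=Wx-hLe^x-\alpha y, \tag{4}$$

$$g^+=(1-\beta)g+\beta\nabla F(x^+), \tag{5}$$

$$y^+=Wy-hLe^y+g^+-g. \tag{6}$$

It starts from an arbitrary $x(0)$ and $y(0)=g(0)=\beta\nabla F(x(0))$. The triggering functions of agent $i$ are

$$\begin{aligned}
flag_1&=\|e_i^x\|^2-\gamma_1h\sum_{j\in N_i}\|\tilde x_j-\tilde x_i\|^2,\\
flag_2&=\|e_i^y\|^2-\gamma_2h\sum_{j\in N_i}\|\tilde y_j-\tilde y_i\|^2.
\end{aligned}\tag{7}$$

We consider three rules for triggering an event:

$$flag_1+flag_2\ge0, \tag{8}$$

$$\max\{flag_1,flag_2\}\ge0, \tag{9}$$

$$\omega_0^2\,flag_1+flag_2\ge0,\qquad\text{where }\ \omega_0=15\beta\hat L/\varepsilon. \tag{10}$$

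ET-DMGing uses the sum rule (8). The maximum rule (9) is that of [2], as quoted in [10, Remark 3.1]. The weighted rule (10) is suggested by the proof below.

As in the analysis of [10], the rule is enforced with the broadcast values in force at the current iteration. Hence at every iteration, either agent $i$ has an event and $e_i^x=e_i^y=0$, or the inequality in its rule fails. Remark 4.5 treats agents that test only once per iteration, using the previous broadcasts.

**The published claim.** Put $\vartheta=\varepsilon^2/(h^2\|L\|^2)$ and $\kappa=2\hat L\beta/\bar\mu$. Theorem 4.3 of [10] considers rule (8) with

$$\gamma_1,\gamma_2\in\left(0,\frac{\vartheta}{4n^2h(1+\vartheta)}\right),\qquad \alpha\in\left(0,\frac{C_1\varepsilon^2}{\bar\mu\kappa}\right), \tag{11}$$

where $0<C_1<1$. It asserts that $\|x(k)-\mathbf 1_nx^*\|=O(\lambda^k)$ for

$$\lambda=\max\left\{\sqrt{1-\frac{\alpha\bar\mu}{1.5}},\ \sqrt{\frac{\kappa\alpha\bar\mu}{C_1}}+\delta\right\}. \tag{12}$$

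**Remark 3.1.** The statement gives no value for $C_1$. We read it as asserting that a suitable $C_1$ exists, since an arbitrary one fails even when triggering plays no role. To see this, take $n=2$, $h=\frac12$, $f_i(a)=a^2/2$, $x_i(0)=1$, $\beta=0.01$, $\alpha=1$ and $C_1=\frac12$. Then (12) gives $\lambda=1/\sqrt3$. But the two agents remain identical, and $(x_i,g_i)$ follows a linear recursion with nonreal eigenvalues of modulus $\sqrt{0.99}$.

## 4. THEORETICAL ANALYSIS

Throughout this section Assumptions 2.1–2.4 hold and

$$0<\gamma_1,\gamma_2\le\Gamma:=\frac{\vartheta}{8nh(1+\vartheta)}. \tag{13}$$

Since $n\ge2$, this range contains the one in (11). We treat two cases together.

**(a)** The rule is (8), and in addition

$$\omega_0^2\gamma_2\le\Gamma. \tag{14}$$

In this case put $\omega=\max\{1,\omega_0\}$.

**(b)** The rule is (9) or (10). In this case put $\omega=\omega_0$.

Place the scaled state and the tracker side by side, and define

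$$z=(\omega x,\ y),\qquad e=(\omega e^x,\ e^y),\qquad r=g-\nabla F(Jx),$$

$$Z=\|\hat z\|,\qquad E=Z+2\|r\|,\qquad Y=\|Jy\|.$$

The first lemma removes the measurement error. The second shows that the total error $E$ is bounded by a moving average of $Y$. The descent of $f$ then absorbs $Y$.

**Lemma 4.1.** In cases (a) and (b), $\|hLe\|\le\frac35\varepsilon Z$ at every iteration.

*Proof.* With $\tilde z=z+e$, every agent satisfies

$$\|e_i\|^2\le\Gamma h\sum_{j\in N_i}\|\tilde z_j-\tilde z_i\|^2.$$

At an event of agent $i$ this holds because $e_i=0$. At other times, in case (b) it follows from $\omega^2flag_1+flag_2<0$ and (13). In case (a), multiply $flag_1+flag_2<0$ by $\omega^2\ge1$ and use $\gamma_1\le\Gamma$ and $\omega^2\gamma_2\le\Gamma$.

Sum over $i$. The identity $\sum_{i,j}\|\tilde z_j-\tilde z_i\|^2=2n\|(I-J)\tilde z\|^2$ and the Cauchy–Schwarz inequality give

$$\|e\|^2\le\frac{\vartheta}{4(1+\vartheta)}\bigl(Z+\|e\|\bigr)^2\le\frac14\bigl(\vartheta Z^2+\|e\|^2\bigr). \tag{15}$$

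Thus $\|e\|\le\sqrt{\vartheta/3}\,Z$. Finally, $h\|L\|\sqrt\vartheta=\varepsilon$ and $1/\sqrt3<3/5$. □

**Lemma 4.2.** In cases (a) and (b), suppose that

$$0<\alpha\le\alpha_0:=\min\left\{\frac{\beta}{10\hat L},\ \frac{\varepsilon}{5\omega+25\hat L}\right\}. \tag{16}$$

Then

$$E^+\le(1-5\alpha\hat L)E+5\alpha\hat L\,Y. \tag{17}$$

*Proof.* Applying $I-J$ to (4) and (6) gives

$$\hat z^+=W\hat z-hLe+\bigl(-\alpha\omega\hat y,\ (I-J)(g^+-g)\bigr).$$

Use $\|W\hat z\|\le\delta Z$, Lemma 4.1 and $\|\hat y\|\le Z$, once for the whole matrix and once for its first block. Since $\alpha\omega\le\varepsilon/5$, we obtain

$$Z^+\le\left(1-\tfrac25\varepsilon+\alpha\omega\right)Z+\|g^+-g\|,\qquad \omega\|\hat x^+\|\le Z. \tag{18}$$

Put $D=\beta\bigl(\nabla F(x^+)-\nabla F(Jx)\bigr)$. By (4), $Jx^+=Jx-\alpha Jy$, so $x^+-Jx=\hat x^+-\alpha Jy$. Since $\omega\ge\omega_0$,

$$\|D\|\le\beta\hat L\left(\frac Z\omega+\alpha Y\right)\le\frac{\varepsilon}{15}Z+\alpha\hat LY.$$

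By (5),

$$g^+-g=D-\beta r,\qquad r^+=(1-\beta)r+D+\nabla F(Jx)-\nabla F(Jx^+),$$

and the last difference has norm at most $\alpha\hat LY$. Therefore

$$\begin{aligned}
E^+&\le\left(1-\tfrac25\varepsilon+\alpha\omega\right)Z+(2-\beta)\|r\|+3\|D\|+2\alpha\hat LY\\
&\le\left(1-\tfrac15\varepsilon+\alpha\omega\right)Z+\left(1-\tfrac12\beta\right)2\|r\|+5\alpha\hat LY.
\end{aligned}$$

By (16), both factors in parentheses are at most $1-5\alpha\hat L$. □

**Theorem 4.3.** Let Assumptions 2.1–2.4 hold, let $\beta\in(0,1)$, and let $\gamma_1,\gamma_2$ satisfy (13). Suppose that either (a) the rule is (8) and (14) holds, or (b) the rule is (9) or (10). Then, for $0<\alpha\le\alpha_0$, the iteration (4)–(6) satisfies

$$\|x(k)-\mathbf 1_nx^*\|=O\bigl((1-\alpha\bar\mu)^{k/2}\bigr). \tag{19}$$

In particular, $C_1=2\beta\hat L\alpha_0/\varepsilon^2$ lies in $(0,1)$, and with this constant every step size in (11) gives convergence at the rate $O(\lambda^k)$, with $\lambda<1$ as in (12).

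*Proof.* Averaging (6) and using $y(0)=g(0)$ gives $\bar y=\bar g$. Hence $\bar y-\nabla f(\bar x)=\bar r$. Apply (2) to $\bar x^+=\bar x-\alpha\bar y$, and use $2\langle\nabla f(\bar x),\bar y\rangle=\|\nabla f(\bar x)\|^2+\|\bar y\|^2-\|\bar r\|^2$. This gives

$$f(\bar x^+)\le f(\bar x)-\frac\alpha2\|\nabla f(\bar x)\|^2-\frac\alpha2(1-\alpha\hat L)\|\bar y\|^2+\frac\alpha2\|\bar r\|^2.$$

Put $\Phi=n\bigl(f(\bar x)-f(x^*)\bigr)$. We have $\alpha\hat L\le\frac1{10}$, $n\|\bar y\|^2=Y^2$ and $n\|\bar r\|^2\le\|r\|^2\le E^2/4$. So (3) yields

$$\Phi^+\le(1-\alpha\bar\mu)\Phi+\frac\alpha8E^2-\frac\alpha4Y^2. \tag{20}$$

The right side of (17) is a convex combination of $E$ and $Y$. By convexity of the square,

$$\frac{(E^+)^2}{20\hat L}\le\frac{E^2}{20\hat L}-\frac\alpha4E^2+\frac\alpha4Y^2. \tag{21}$$

Add (20) and (21). The terms in $Y$ cancel, and $V=\Phi+E^2/(20\hat L)$ satisfies

$$V^+\le(1-\alpha\bar\mu)\Phi+\left(1-\tfrac52\alpha\hat L\right)\frac{E^2}{20\hat L}\le(1-\alpha\bar\mu)V.$$

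This proves (19), because by (3)

$$\|x-\mathbf 1_nx^*\|^2=\|\hat x\|^2+n\|\bar x-x^*\|^2\le\frac{E^2}{\omega^2}+\frac{2\Phi}{\bar\mu}\le\max\left\{\frac{20\hat L}{\omega^2},\frac2{\bar\mu}\right\}V.$$

Finally, $\alpha_0\le\varepsilon/(5\omega_0)$ gives $C_1\le2/75$. The step size interval in (11) is exactly $(0,\alpha_0)$. On it $\kappa\alpha\bar\mu/C_1<\varepsilon^2$, so $\sqrt{1-\alpha\bar\mu}<\lambda<1$. □

**Remark 4.4.** Condition (14) depends on the units in which the objective is measured. It follows from (13) when $\omega_0\le1$. This can always be arranged by dividing all $f_i$ by a common constant, which changes neither $x^*$ nor $\kappa$.

When $\omega=\omega_0$, our constant is

$$C_1=\min\left\{\frac{\beta^2}{5\varepsilon^2},\ \frac{2\beta}{75\beta+25\varepsilon}\right\},$$

which is at least $1/50$ for $\beta\ge\varepsilon$. The expression called $C_1$ inside the proof in [10] depends on $\lambda$ itself and is less than $\sqrt{\bar\mu/(n\hat L)}$. Ours does not decay with $n$ or with the condition number, although it can be the smaller of the two for small, well-conditioned problems.

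**Remark 4.5.** Suppose that each agent tests its rule only once per iteration, with thresholds formed from the previous iteration's broadcast values. The derivation of (15) then gives $\|e^+\|^2\le\frac14(\vartheta\|\hat z\|^2+\|e\|^2)$. Redefine $Z=\max\{\|\hat z\|,\,4\|e\|/(3\sqrt\vartheta)\}$. Then

$$\|W\hat z-hLe\|\le\left(1-\frac\varepsilon4\right)Z,\qquad \frac{4\|e^+\|}{3\sqrt\vartheta}\le\frac56Z.$$

Both right sides are at most $(1-\frac2{15}\varepsilon)Z$, so (18) holds with $\varepsilon/3$ in place of $\varepsilon$. The rest of the argument is unchanged. Theorem 4.3 therefore holds for this implementation too, with $\varepsilon/3$ in place of $\varepsilon$ in the definitions of $\omega_0$ and $\alpha_0$.

## 5. A COUNTEREXAMPLE

Inequalities (21) and (22) of [10] assert that $flag_1\le0$ and $flag_2\le0$ at every iteration. Rule (9) guarantees this, but rule (8) controls only the sum. A large threshold for the tracker can therefore hide a large error in the state. This section, which is independent of Section 4, shows that divergence can result.

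Take two agents joined by an edge and testing rule (8) simultaneously. Let $d=1$ and

$$\begin{gathered}
f_1(a)=8a^2-65a,\qquad f_2(a)=8a^2+65a,\\
h=\tfrac5{18},\qquad\gamma_1=\gamma_2=\tfrac1{10},\qquad x_1(0)=2,\qquad x_2(0)=-2.
\end{gathered}\tag{22}$$

Assumptions 2.1–2.4 hold, with $x^*=0$, $\delta=4/9$ and $\vartheta=1$. The upper bound on the weights in (11) is $9/80$, so the weights are admissible.

The mechanism is visible in the limit $\alpha=0$, $\beta=1$. Starting from $(x_1,y_1)=(2,-33)$, the next event occurs after nine steps, at $(-8,-28)$. Another follows one step later, at $-\frac{16}9(2,-33)$. We show that this growth persists.

**Theorem 5.1.** There is $\eta_0>0$ such that, for the data (22), all $\beta\in(1-\eta_0,1)$ and all $\alpha\in(0,\eta_0)$, the sequence $x(k)$ generated by (4)–(6) with rule (8) is unbounded. Consequently, no choice of $C_1>0$ makes [10, Theorem 4.3] true for these data.

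*Proof.* By symmetry, the variables of agent 2 are the negatives of those of agent 1, and the agents have the same event times. Write $x,y,g$ for the variables of agent 1. Put $p=g-f_1'(x)$ and $q=16(x^+-x)-p$. The iteration becomes

$$x^+=x-\tfrac59\tilde x-\alpha y,\qquad y^+=y-\tfrac59\tilde y+\beta q,\qquad p^+=-(1-\beta)q, \tag{23}$$

and an event occurs when

$$(\tilde x-x)^2+(\tilde y-y)^2\ge\tfrac19(\tilde x^2+\tilde y^2). \tag{24}$$

These relations are homogeneous. Up to scale, the state at an event with $x\ne0$ is thus described by $u=-y/x-16$ and $s=p/x$.

*Step 1: the limit $\alpha=0$, $\beta=1$, $s=0$.* Start from an event with state $(x,y)$. After $m$ steps with no intervening event, the state is $x_m=(1-\frac{5m}9)x$, $y_m=y+\frac{5m}9ux$. The coordinate $u$ has become

$$u_m=u+\frac{80m}{9-5m}, \tag{25}$$

and (24) reads

$$m^2\ge\psi(u):=\frac9{25}\cdot\frac{1+(16+u)^2}{1+u^2}=\frac9{25}\left(1+\frac{256+32u}{1+u^2}\right).$$

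The derivative of $\psi$ has the sign of $1-16u-u^2$. So on $[0,1]$ the function increases up to a point below $1/16$ and then decreases. Moreover, $\psi\le\frac9{25}(1+256+16)<100$, and

$$\psi(0)=92.52,\qquad\psi(\tfrac12)=78.696,\qquad\psi(\tfrac23)=69.48,\qquad\psi(1)=52.2.$$

In particular, $49<\psi<100$ on $[0,1]$.

Let $u\in[0,1]$, and let $m$ be any positive integer with

$$(m-1)^2\le\psi(u)\le m^2. \tag{26}$$

The values above leave three possibilities.

| $m$ | restriction on $u$ | $u_m+20$ |
|---|---|---|
| 8 | $2/3<u\le1$ | $u-20/31$ |
| 9 | $0<u<1$ | $u$ |
| 10 | $0\le u<1/2$ | $u+20/41$ |

In each case $0<u_m+20<1$, and hence $\psi(u_m)<1$. An event at step $m$ is therefore followed by an event at step $m+1$. By (25), the coordinate $u$ at this second event equals $u_m+20\in(0,1)$. Meanwhile $|x|$ has been multiplied by

$$\left(\frac{5m}9-1\right)\frac49\ge\frac{124}{81}>\frac32.$$

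*Step 2: perturbation.* We claim that some $\eta\in(0,1)$ has the following property. Suppose that $u\in[0,1]$ at an event and that $|s|,\alpha,1-\beta\in[0,\eta]$. Then the next two events occur within 11 steps. At the second of them, $u\in[0,1]$ again and $|x|$ has grown by a factor of at least $3/2$.

If not, normalize $x=1$ and choose a sequence of failing data with $(u,s,\alpha,\beta)\to(u_\infty,0,0,1)$, where $u_\infty\in[0,1]$. For prescribed event times, the iterates of (23) depend continuously on the data. Since $49<\psi(u_\infty)<100$, the first event eventually occurs at step 8, 9 or 10. Pass to a subsequence on which this step is a constant $m$.

The test (24) fails at step $m-1$ and holds at step $m$, so in the limit $(u_\infty,m)$ satisfies (26). For this pair, Step 1 gives strict inequalities for the test at step $m+1$, for the new value of $u$, and for the growth factor. These inequalities persist far along the subsequence. This contradiction proves the claim.

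*Step 3: iteration.* During these at most 11 steps, $|q|$ is at most $M$ times the starting value of $|x|$, for an absolute constant $M$. By the last equation of (23), $|s|\le M(1-\beta)$ at the second event. If $M(1-\beta)\le\eta$, the hypothesis of Step 2 is therefore reproduced.

At time $0$ we have $u=\frac{33}2\beta-16$ and $s=\frac{33}2(1-\beta)$. So the hypothesis holds initially, and is reproduced indefinitely, whenever $\alpha\le\eta$ and $\beta$ is close enough to $1$. At the $2j$th event after time $0$ we then have $|x|\ge2(3/2)^j$.

Finally, for every $C_1>0$ the interval in (11) contains such a step size. □

## 6. CONCLUSION

For smooth strongly convex objectives, linear convergence of event-triggered momentum-gradient tracking follows from one error recursion and one descent inequality. This yields the rate claimed in [10] over the whole published range of weights for the maximum rule and the weighted sum rule, and under the additional condition (14) for the original sum rule. Without an additional condition the published theorem is false. We do not claim that (14) or our step size constant is sharp, and we leave open the exact range of weights for which the original rule converges.
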